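# DBSCAN at a Nearby Radius: Exactness, Linear Time, and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao showed that exact DBSCAN is Hopcroft hard from dimensionality $d=5$ on. As a remedy, they computed in linear time a clustering sandwiched between the exact ones at radii $\epsilon$ and $(1+\rho)\epsilon$. Such a clustering need not be the DBSCAN result at any radius. We ask what it costs to return *some radius in that window together with its exact clusters*.

Under Euclidean distance with $d\le 6$, the answer is $O(n/\rho)$ expected time on every set of $n$ points, and a uniformly random radius will do. For smooth, positively curved norms accessed as a black box, we determine the complexity in every dimensionality, up to logarithmic factors at $d=6$. With $\rho$ constant, it is $\Theta(n)$ for $d\le5$, between $\Omega(n\log n)$ and $O(n\log^3 n)$ for $d=6$, and $\Theta(n^{2-4/(\lceil d/2\rceil+1)})$ for $d\ge7$. A prescribed radius costs $\Theta(n^2)$ in this model for all $d\ge3$. These lower bounds are unconditional. Finally, under the Orthogonal Vectors Hypothesis, the Euclidean problem needs nearly quadratic time in large constant dimensionality, whichever radius is chosen.

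**Keywords:** DBSCAN, Bichromatic Closest Pair, Smoothed Analysis, Lower Bound

## 1. INTRODUCTION

DBSCAN [8] clusters a set $P$ of $n$ points in $\mathbb{R}^d$ using a radius $\epsilon$ and a constant integer $MinPts$. A point with at least $MinPts$ points within distance $\epsilon$ is a *core point*, and clusters are formed by chaining core points that are within distance $\epsilon$ of each other.

Gan and Tao [9] proved that, for $d\ge5$, an $o(n^{4/3})$-time algorithm would give one for Hopcroft's problem. They then introduced $\rho$-approximate DBSCAN, solved it in $O(n/\rho^{d-1})$ expected time, and justified it by a *sandwich theorem*. Every exact cluster at radius $\epsilon$ lies in a returned cluster, which in turn lies in an exact cluster at radius $(1+\rho)\epsilon$.

### 1.1 What Is Inside the Sandwich?

The rationale of the sandwich is that a user has little reason to prefer $\epsilon$ to $1.001\epsilon$. The approximation, however, takes more freedom than this rationale grants, because it may use different radii in different places. Let $MinPts=1$, and take two far-apart pairs of points, at distances $(1+\rho/3)\epsilon$ and $(1+2\rho/3)\epsilon$. It is legal to merge the second pair and split the first. DBSCAN does this at no radius.

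This suggests two questions:

1. Can we compute, in linear time, a true DBSCAN result for one radius in $[\epsilon,(1+\rho)\epsilon]$?
2. The hard instances of [9] are tuned to a single radius. Can one dataset be hard at *all* the radii of the window?

Choosing a radius where the approximation happens to be exact, as in the "sawtooth" experiment of [9], does not settle the first question. The clustering may change at $\Theta(n)$ evenly spaced radii. Every choice then calls for precision about $\rho/n$.

### 1.2 Our Contributions

Both answers depend on the dimensionality. The table gives expected times for constant $\rho$. *Round* norms, defined in Section 2.1, are the smooth, positively curved ones, and include the Euclidean norm.

| $d$ | Prescribed radius, Euclidean (previous best) | Nearby radius, any round norm | Nearby radius, black-box lower bound |
|---|---|---|---|
| 3 | $O(n\,\mathrm{polylog}\,n)$ [6] | $O(n)$ | $\Omega(n)$ |
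| 4 | $O(n^{4/3})$ [4, 9] | $O(n)$ | $\Omega(n)$ |
| 5 | $O(n^{3/2})$ [4, 9] | $O(n)$ | $\Omega(n)$ |
| 6 | $O(n^{3/2})$ [4, 9] | $O(n\log^3 n)$; Euclidean: $O(n)$ | $\Omega(n\log n)$ |
| $\ge7$ | $O(n^{2-\frac{2}{\lceil d/2\rceil+1}})$ [4, 9] | $O(n^{2-\frac{4}{\lceil d/2\rceil+1}})$ | $\Omega(n^{2-\frac{4}{\lceil d/2\rceil+1}})$ |

First, we give the algorithm behind the third column. It assumes nothing about the points and does not perturb them. Hence the Hopcroft hardness in $d=5,6$ is confined to rare radii: on any dataset, only an $O(n^{-1/3})$ fraction of the window can cost our algorithm $n^{4/3}$ expected time. The key is a sparsity lemma for nearly closest pairs.

Second, we prove the last column. It shows that $d=5$ is the largest dimensionality in which linear time is possible with a black-box distance function. For $d=5$ and $d\ge7$, the upper and lower bounds also match in $\rho$.

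Third, we show conditionally that even algorithms tailored to Euclidean distance have an exponent that tends to 2 as $d$ grows.

### 1.3 Paper Organization

Section 2 states the problem and the results that we use. Section 3 constructs datasets that are hard at every radius. Section 4 presents the algorithm, and Section 5 concludes. One proof is deferred to the appendix.

## 2. RELATED WORK

Section 2.1 fixes the definitions, Section 2.2 discusses earlier algorithms, and Section 2.3 lists the geometric tools.

### 2.1 Definitions

Write $|z|$ for Euclidean length. Distances are measured in a norm $\|\cdot\|$, and we put $F(z)=\|z\|^2$.

**DEFINITION 1** ([8, 9]). *At radius $r$, a point of $P$ is a **core point** if at least $MinPts$ points of $P$, itself included, are within distance $r$ of it. Join two core points if they are within distance $r$. A **cluster** is a connected component of this graph, together with all the points of $P$ within distance $r$ of the component.*

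**PROBLEM 1.** *Given $P$, $\epsilon$, $MinPts$ and $\rho\in(0,1]$, the **nearby-radius DBSCAN problem** is to return a radius $r\in[\epsilon,(1+\rho)\epsilon]$ and the clusters of $P$ at radius $r$.*

Clusters only grow with the radius, so every answer satisfies the conclusion of the sandwich theorem. Unlike in $\rho$-approximate DBSCAN, the core points are those of radius $r$. Throughout, $d$ and $MinPts$ are constants, we scale so that $\epsilon=1$, and we set
$$N=n/\rho .$$

**DEFINITION 2.** *A norm is **round** if, away from the origin, $F$ is twice continuously differentiable with a positive definite Hessian.*

The Hessian is invariant under scaling, so its eigenvalues lie between two positive constants. For $0<\eta<1$, let $\mathcal N_\eta$ be the class of round norms whose Hessian is everywhere within $\eta$ of the Euclidean one, $2I$, in operator norm.

We work on a real RAM with random numbers. As in [9], points can be hashed to grid cells in constant expected time. DBSCAN is defined for arbitrary distance functions [8, 15], so it is natural to consider *black-box algorithms*. Such an algorithm sees all the coordinates, but learns about the norm only by evaluating $F$, at unit cost, on vectors of its choice. Algorithms may be randomized, but must never return a wrong answer.

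### 2.2 Previous Algorithms

Gan and Tao [9] reduce exact DBSCAN to *bichromatic closest pair* (BCP) problems between neighboring grid cells. With the BCP algorithm of Chan and Zheng [4], this gives the second column of the table for $d\ge4$. Near-linear time is known for $d=2$ (see [7]) and, by recent work of Cheng, Mo and Ding [6], for $d=3$. The approximate BCP algorithm of Arya, da Fonseca and Mount [2] takes $O(n/\rho^{d/4+\delta})$ time for any $\delta>0$, and yields the same bound for $\rho$-approximate DBSCAN. All these results are Euclidean. We know of no previous study of Problem 1.

We borrow several ideas. Raising the precision until a random gap is resolved is a technique from smoothed analysis, used by Beier and Vöcking [3]. Here the only random quantity is the radius. Refining pairs of boxes is the dual-tree method [10]. The first bound of Lemma 5 is a discrete form of Minty's parametrization of monotone sets [13], in the version for smooth costs due to McCann, Pass and Warren [12]. The gadget of Section 3.1 is a variant of Lenz's classical construction for repeated distances.

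### 2.3 Some Geometric Results

Below, $\delta>0$ is an arbitrarily small constant.

**LEMMA 1** ([1]). *Euclidean BCP on $m$ points in $\mathbb{R}^6$ can be solved in $O(m^{3/2+\delta})$ expected time.*

**LEMMA 2** ([11], by duality). *For $d\ge4$, a set $S$ of $s$ points in $\mathbb{R}^d$ can be preprocessed in $O(s^{\lfloor d/2\rfloor+\delta})$ expected time so that, given $w$, the value $\max_{x\in S}w\cdot x$ is found in $O(\log 2s)$ time.*

**LEMMA 3** ([2, Theorem 1.6]). *For $0<h\le1/2$, a set of $s$ points in $\mathbb{R}^d$ can be preprocessed in $O(s\log(1/h)+h^{-(d-1)/2-\delta})$ time so that its width in a query direction is found, with relative error at most $h$, in $O(\log^2(1/h))$ time.*

## 3. HARDNESS AT EVERY RADIUS

Section 3.1 proves the unconditional lower bounds. Section 3.2 turns to Euclidean distance.

### 3.1 Black-Box Norms

**THEOREM 1.** *Fix $d\ge3$ and $\eta\in(0,1)$, and let $k=\lceil d/2\rceil-1$. Consider a black-box algorithm that solves Problem 1 for all the norms in $\mathcal N_\eta$. For large $n$, there are a dataset and a norm on which every run makes*

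- *$\Omega(\min\{n^2,N^{2k/(k+2)}\})$ evaluations of $F$;*
- *$\Omega(n\log n)$ evaluations if $d=6$, even for $\rho=1$.*

Note that $2k/(k+2)=2-4/(\lceil d/2\rceil+1)$. An algorithm for a prescribed radius solves Problem 1 for every $\rho$, so it needs $\Omega(n^2)$ evaluations.

**The Norms.** Write $z=(w,z_d)$ with $w\in\mathbb{R}^{d-1}$, and call $w/z_d$ the *slope* of $z$. For a smooth function $\varphi$ supported in the unit ball of $\mathbb{R}^{d-1}$, define
$$F_\varphi(z)=|z|^2+z_d^2\,\varphi(w/z_d),$$
where the second term is 0 if $z_d=0$. This function is even and homogeneous of degree 2. Its Hessian differs from $2I$ by $O(\|\varphi\|_{C^2})$. If $\|\varphi\|_{C^2}$ is small enough, $F_\varphi$ is therefore the square of a norm in $\mathcal N_\eta$.

We first put a piece of a paraboloid on the unit sphere. The function
$$G(w,z_d)=\tfrac14\Big(z_d+\sqrt{z_d^2+2|w|^2}\Big)^2$$
is positively homogeneous of degree 2, and equals 1 at every point $(w,1-|w|^2/2)$. The smooth function $\psi(w)=G(w,1)-1-|w|^2$ vanishes to fourth order at 0. Let $\chi$ be a smooth function that equals 1 on the unit ball and 0 outside the ball of radius 2. Then $\varphi_0(w)=\chi(w/\tau)\psi(w)$ has $C^2$ norm $O(\tau^2)$. Fix a small constant $\tau$, and put $F_0=F_{\varphi_0}$. We have
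$$F_0(w,1-|w|^2/2)=1\qquad\text{for }|w|\le\tau/2. \tag{1}$$

Next, fix a smooth $\beta$ supported in the open unit ball, with $\beta(0)=1$. For $|\xi|\le\tau$ and $0<b\le1/2$, let $F_{\xi,b}$ be the function $F_\varphi$ given by
$$\varphi(w)=\varphi_0(w)-ab^2\beta\big((w-\xi)/b\big).$$
The added bump has $C^2$ norm $O(a)$, whatever $b$ is. For a small constant $a>0$, all these functions define norms in $\mathcal N_\eta$. Moreover, $F_{\xi,b}$ differs from $F_0$ only on vectors with slope in the open ball $B(\xi,b)$.

**The Gadget.** For $p\in\mathbb{R}^{d-1-k}$ and $q\in\mathbb{R}^k$, both of length at most $\tau/4$, define
$$x(p)=(p,\,0,\,1-|p|^2/2),\qquad y(q)=(0,\,-q,\,|q|^2/2).$$
With $w=(p,q)$, we have $x(p)-y(q)=(w,1-|w|^2/2)$. By (1), all these differences have length 1 under $F_0$. Their slopes are $\xi(w)=w/(1-|w|^2/2)$. The Jacobian of $\xi$ is symmetric with eigenvalues at least 1, so
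$$|\xi(w)-\xi(w')|\ge|w-w'|. \tag{2}$$

A *gadget of scale* $R\in[1,3]$ consists of red points $Rx(p)$ and blue points $Ry(q)$, for $m\ge MinPts$ values of $p$ and $m$ values of $q$. As $\tau$ is small, each color has diameter below 1 in all our norms. Every point is thus a core point at every $r\ge1$. Our datasets consist of gadgets translated far apart, padded to size $n$ with isolated points.

**LEMMA 4.** *Suppose that a run on $F_0$ returns radius $r$, and that some gadget has scale $R\in(r,\,r+ab^2/4]$, where $b\le1/2$. Then, for every pair $(p,q)$ of this gadget, the run evaluates $F$ on a vector with slope in $B(\xi(p,q),b)$.*

PROOF. Under $F_0$, all the red-blue distances in the gadget equal $R>r$. The run thus reports the gadget as two clusters. Under $F_{\xi(p,q),b}$, the squared distance of the pair $(p,q)$ is at most
$$R^2(1-ab^2/2)\le R^2(1-ab^2/4)^2\le r^2,$$
where we used $(1-|w|^2/2)^2\ge1/2$ and $R\ge1$. The gadget is then a single cluster. Without an evaluation in the stated ball, the same random choices give the same output under both norms. This output is wrong for the second. □

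**Proof of Theorem 1.** *First bullet.* Since $d-1-k\ge k$, we can choose $m$ values of $p$ that are pairwise at least $2b$ apart, and likewise for $q$, with $b=\Theta(m^{-1/k})$. Let $J=\lceil4\rho/(ab^2)\rceil$. Create one gadget for each of the scales $1+j\rho/J$, $1\le j\le J+1$.

Whichever $r$ is returned, some scale lies in $(r,r+ab^2/4]$. By (2), the $m^2$ balls of Lemma 4 are disjoint, so there are at least $m^2$ evaluations. The gadgets have $O(m+\rho m^{1+2/k})$ points in total. We can therefore take $m=\Theta(\min\{n,N^{k/(k+2)}\})$.

*Second bullet.* Now $p\in\mathbb{R}^3$ and $q\in\mathbb{R}^2$. The spare dimension allows many gadgets to force separate evaluations. Set
$$m=\lfloor\sqrt n/2\rfloor,\qquad b_i=\sqrt{4i/(am)},\qquad L=\lfloor cm^{1/5}\rfloor,$$
where $c$ is a small constant. There is room for $\Omega(b_L^{-3})=\Omega(c^{-3/2}m^{6/5})$ values of $p$ that are pairwise at least $2b_L$ apart. For small $c$, this exceeds $Lm$, so we can form $L$ disjoint classes of $m$ values each.

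For $1\le j\le2m$, gadget $j$ has scale $1+j/m$ and uses class $j\bmod L$. All gadgets use the same $m$ values of $q$, taken from a square grid of spacing $\Theta(m^{-1/2})$. There are $4m^2\le n$ points in total.

Let $r\in[1,2]$ be the returned radius. For $1\le i\le L$, the $i$-th scale above $r$ is at most $r+i/m=r+ab_i^2/4$. Lemma 4 thus applies to that gadget with $b=b_i$. Each $q$ has $O(i)$ others within distance $2b_i$, so we can greedily select $\Omega(m/i)$ values of $q$ that are pairwise at least $2b_i$ apart. This gives $\Omega(m^2/i)$ disjoint balls. Balls for different $i$ are also disjoint, because these $L$ gadgets use different classes. The number of evaluations is
$$\Omega\Big(\sum_{i\le L}m^2/i\Big)=\Omega(n\log n).\qquad□$$

### 3.2 Euclidean Distance

Theorem 1 does not constrain algorithms that exploit the Euclidean formula. For these, we use the *Orthogonal Vectors Hypothesis* (OVH). It states that for every $\delta>0$, there is a $c$ such that no randomized $O(m^{2-\delta})$-time algorithm detects an orthogonal pair between two sets of $m$ vectors in $\{0,1\}^{c\log m}$.

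**THEOREM 2.** *Assume OVH. For every $\delta>0$, there is a constant $d$ for which no word-RAM algorithm solves Euclidean nearby-radius DBSCAN in $O(n^{2-\delta})$ expected time. This holds even with $\rho=1$, $MinPts=1$ and $O(\log n)$-bit coordinates.*

The proof, in the appendix, combines scaled copies with an encoding of Saha, Xu and Ye [14].

## 4. EXACT DBSCAN AT A RANDOM RADIUS

In this section, $k=\max\{2,\lceil d/2\rceil-1\}$, so that $d\le2k+2$. We will prove:

**THEOREM 3.** *For every round norm, a black-box algorithm solves Problem 1 in expected time*

- *$O(N)$ if $d\le5$;*
- *$O(N\log^3n)$ if $d=6$;*
- *$O(N^{2k/(k+2)})$ if $d\ge7$.*

*For $d\le6$, the returned radius is uniformly distributed in the window. For some $\eta=\eta(d)>0$, a single algorithm achieves these bounds, with the same constants, on all of $\mathcal N_\eta$.*

**THEOREM 4.** *Under Euclidean distance with $d\le6$, the exact clusters at a uniformly random radius in the window can be found in $O(n/\rho)$ expected time.*

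Together with the trivial $O(n^2)$ algorithm, Theorem 3 matches Theorem 1 for all $\rho$ when $d=5$ or $d\ge7$.

Section 4.1 reduces the problem to pairs of cells. Sections 4.2 and 4.3 develop two tools, which Section 4.4 uses to test one pair. Section 4.5 averages over the radius.

### 4.1 Reduction to Pairs of Cells

Impose a grid of constant side $\gamma\le1/2$, independent of $r$, whose cells have diameter at most $1/4$ in the norm. Two cells, possibly equal, are *neighbors* if their centers are within distance 3. Each cell has $O(1)$ neighbors, and points within distance $r\le2$ lie in neighboring cells. A cell is *heavy* if it has at least $MinPts$ points, and *light* otherwise.

The points of a heavy cell are core points of a common cluster. We compare each point of a light cell with all the points in the neighboring cells, in $O(MinPts\cdot n)$ total time. This finds the remaining core points, and every close pair that involves a light cell. In particular, it finds all the core points close to each non-core point.

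It remains to decide, for each pair of distinct neighboring heavy cells with point sets $X$ and $Y$, whether
$$\mu=\min_{x\in X,\,y\in Y}F(x-y)$$
is at most $r^2$. A connected components computation then gives the clusters in $O(n)$ time. Note that $\mu$ does not depend on $r$. We write $m=|X|+|Y|$. The sum of $m$ over all the pairs is $O(n)$.

Let $z^*$ be the difference of the two cell centers. If $\|z^*\|<1/2$, the answer is yes, so assume $1/2\le\|z^*\|\le3$. All the differences $x-y$ lie in a cube $Z$ of side $2\gamma$ centered at $z^*$, which avoids the origin. For the analysis, define
$$\langle u,v\rangle=u^{T}\nabla^2F(z^*)\,v,\qquad |u|_*=\sqrt{\langle u,u\rangle},\qquad \sigma=|z^*|_*,\qquad \nu=z^*/\sigma .$$
By homogeneity, $\nabla F(z^*)\cdot u=\sigma\langle\nu,u\rangle$ and $\sigma=\sqrt2\,\|z^*\|=\Theta(1)$.

Let $\theta>0$ be a small constant, depending only on $d$, to be fixed in Lemma 5. By uniform continuity, we can choose $\gamma$ so small that, for all $z\in Z$ and all $u,v$,
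$$|u^T\nabla^2F(z)v-\langle u,v\rangle|\le\theta|u|_*|v|_*,\qquad |\nabla F(z)\cdot u-\sigma\langle\nu,u\rangle|\le\theta\sigma|u|_* . \tag{3}$$
On $\mathcal N_{\theta/2}$, the first inequality is automatic, and a single $\gamma$ ensures the second. All our other constants depend on the norm only through $\gamma$ and the eigenvalue bounds of the Hessian. This gives the last claim of Theorem 3.

### 4.2 Nearly Closest Pairs Are Sparse

For $h=\gamma,\gamma/2,\gamma/4,\dots$, divide the two cells into *boxes* of side $h$. Fix a constant $C$. A box $A$ of the first cell and a box $B$ of the second form a *tight pair* if
$$F(x-y)\le\mu+4Ch^2\quad\text{for some }x\in X\cap A,\ y\in Y\cap B.$$

**LEMMA 5.** *The number of tight pairs is $O(\min\{h^{-(d-1)},\,mh^{-k}\})$.*

PROOF. In this proof, lengths and projections refer to $\langle\cdot,\cdot\rangle$, and we drop the subscript $*$. These lengths are within constant factors of the Euclidean ones. For each tight pair $e$, fix a witness $(x_e,y_e)$.

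*Two inequalities.* Take tight pairs $e$ and $f$, and put $u=x_f-x_e$ and $v=y_f-y_e$. By the minimality of $\mu$,
$$F(x_f-y_e)+F(x_e-y_f)-F(x_e-y_e)-F(x_f-y_f)\ge-8Ch^2 .$$
The left side equals $\int_0^1\!\int_0^1u^T\nabla^2F(x_e-y_f+su+s'v)\,v\,ds\,ds'$. The integration stays within the convex set $Z$, so (3) gives
$$\langle u,v\rangle\ge-\theta|u||v|-O(h^2). \tag{4}$$
Likewise, $F(x_f-y_e)-F(x_e-y_e)\ge-4Ch^2$. By the mean value theorem and (3), $\langle\nu,u\rangle\ge-\theta|u|-O(h^2)$. Exchanging $e$ and $f$, and treating $v$ in the same way, we get
$$|\langle\nu,u\rangle|\le\theta|u|+O(h^2),\qquad|\langle\nu,v\rangle|\le\theta|v|+O(h^2). \tag{5}$$

*First bound.* Let $\pi$ be the projection onto $\nu^\perp$. For small $\theta$, (4) and (5) imply
$$|\pi(u+v)|^2=|u|^2+|v|^2+2\langle u,v\rangle-\langle\nu,u+v\rangle^2\ge\tfrac12(|u|^2+|v|^2)-O(h^2).$$
The points $\pi(x_e+y_e)$ can be covered by $O(h^{-(d-1)})$ cubes of side $h$ in $\nu^\perp$. If $e$ and $f$ fall in the same cube, then $|u|,|v|=O(h)$. Each cube therefore receives $O(1)$ tight pairs.

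*Second bound.* Let $\Lambda\ge2$ be a large constant, chosen after $\theta$. We use the following packing fact.

> (∗) Take points in distinct boxes of one cell, and a subspace $\Pi$ of dimension at most $k$. Suppose that every difference of two of the points with length at least $\Lambda h$ keeps at least half its length when projected onto $\Pi$. Then there are $O(h^{-k})$ points.

Indeed, the projections can be covered by $O(h^{-k})$ sets of diameter $h$. Points that project into the same set are within distance $\Lambda h$, so there are $O(1)$ of them.

For a tight pair $e=(A,B)$, let $U_e$ be the set of unit vectors in the directions $x_f-x_e$, over all the tight pairs $f=(A',B)$ with $|x_f-x_e|\ge\Lambda h$. By (5), $|\langle\nu,u\rangle|\le2\theta$ for all $u\in U_e$. We give $e$ one of $O(1)$ *labels*, and charge it to one of its boxes.

*Case 1: All of $U_e$ is within distance $1/4$ of a subspace of dimension at most $k$.* From a fixed finite net of such subspaces, choose $\Pi$ so that all of $U_e$ is within distance $1/2$ of it. Label $e$ with $\Pi$, and charge it to $B$. For the pairs charged to $B$ with label $\Pi$, the points $x_e$ satisfy (∗). There are thus $O(h^{-k})$ such pairs.

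*Case 2: Otherwise.* We can greedily pick $u_1,\dots,u_{k+1}\in U_e$, each at distance more than $1/4$ from the span of its predecessors. Round each $u_i$ to a vector $\hat u_i$ within distance $\theta$, taken from a fixed finite net of the unit sphere. Label $e$ with $(\hat u_1,\dots,\hat u_{k+1})$, and charge it to $A$.

The Gram matrix of the $u_i$ has determinant at least $16^{-(k+1)}$ and trace $k+1$. Its least eigenvalue is hence at least some $\kappa\in(0,1]$ that depends only on $d$. Since $\nu$ is nearly orthogonal to every $u_i$, the Gram matrix of $\nu,\hat u_1,\dots,\hat u_{k+1}$ has least eigenvalue at least $\kappa/2$ when $\theta$ is small. Let $\Pi$ be the orthogonal complement of these vectors. It depends only on the label, and has dimension $d-k-2\le k$.

Suppose that $e=(A,B)$ and $e'=(A,B')$ have the same label, and that $v=y_e-y_{e'}$ has length at least $\Lambda h$. Let $f=(A',B)$ be the pair that gave $e$ its vector $u_i$. Then
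$$x_f-x_{e'}=(x_f-x_e)+O(h),\qquad y_f-y_{e'}=v+O(h),$$
and both leading terms have length at least $\Lambda h$. Apply (4) to $e'$ and $f$, and divide by the two lengths. This gives
$$\langle u_i,v/|v|\rangle\ge-\theta-O(1/\Lambda)\ge-2\theta .$$
Hence $\langle\hat u_i,v\rangle\ge-3\theta|v|$. Exchanging $e$ and $e'$ negates $v$ and keeps $\hat u_i$, so $|\langle\hat u_i,v\rangle|\le3\theta|v|$ for all $i$. Also, $|\langle\nu,v\rangle|\le2\theta|v|$ by (5).

The component of $v$ orthogonal to $\Pi$ thus has squared length at most $18(k+2)\theta^2|v|^2/\kappa$. For small $\theta$, this is at most $|v|^2/4$. So (∗) applies to the points $y_e$ of the pairs charged to $A$ with this label, and there are $O(h^{-k})$ such pairs.

In total, each of the at most $m$ non-empty boxes is charged $O(h^{-k})$ times. □

### 4.3 Approximate Extreme Values

Replacing a box by its center causes an error of order $h$. The next structure lets us reduce the error to order $h^2$.

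**LEMMA 6.** *Let $S$ be a set of $s$ points in a box of side $h\le1/2$. In $O(sh^{-k+1/8})$ expected time, we can build a structure that, given $w$, returns $\max_{x\in S}w\cdot x$ with additive error $O(h^2|w|)$ in $O(\log^22s)$ time.*

PROOF. By padding with zero coordinates, assume $d\ge5$. If $s\le h^{-3/4}$, use Lemma 2 with $\delta=1/3$. As $\lfloor d/2\rfloor\le k+1$ and $k\ge2$, the construction time is
$$O(s\cdot s^{k+1/3})=O(sh^{-(3k+1)/4})=O(sh^{-k+1/4}).$$

Otherwise, center the box at the origin. For each of the $2d$ vectors $t=\pm dh\,\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector, apply Lemma 3 with $\delta=1/8$ to the set $(S+t)\cup-(S+t)$. This takes $O(s\log(1/h)+h^{-k-5/8})=O(sh^{-k+1/8})$ time.

Given a unit vector $w$, pick the $t$ that maximizes $w\cdot t$. Then $w\cdot(x+t)\ge0$ for all $x\in S$. The width of the corresponding set in direction $w$ is therefore $2(w\cdot t+\max_{x\in S}w\cdot x)$. This width is $O(h)$, so we obtain it with error $O(h^2)$. The query time is $O(\log^2(1/h))=O(\log^22s)$. □

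### 4.4 Testing One Pair of Cells

Consider non-empty boxes $A$ and $B$ with centers $o_A$ and $o_B$, and let $z=o_A-o_B$. The gradient of $F$ is Lipschitz, so finite differences with step $h$ give a vector $w=\nabla F(z)+O(h)$ from $d+1$ evaluations. For $x\in A$ and $y\in B$,
$$F(x-y)=F(z)+w\cdot(x-o_A)-w\cdot(y-o_B)+O(h^2).$$
Two queries to the structures of Lemma 6 thus give an estimate $\lambda(A,B)$ of the minimum of $F(x-y)$ over $x\in X\cap A$ and $y\in Y\cap B$. Its error is at most $Ch^2$ for some constant $C$. This is the $C$ that we use to define tight pairs.

**Algorithm.** Initially, the only *candidate* is the pair of cells itself. For each *level* $h=\gamma,\gamma/2,\dots$:

1. If $h^{-k}\ge m$, compute $\mu$ by brute force, answer, and stop.
2. Distribute the points into boxes of side $h$, and build the structure of Lemma 6 for each non-empty box.
3. Compute $\lambda(A,B)$ for every candidate. Let $\lambda$ be the minimum.
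4. If $\lambda+Ch^2\le r^2$, stop with *yes*. If $\lambda-Ch^2>r^2$, stop with *no*.
5. Keep the candidates with $\lambda(A,B)\le\lambda+2Ch^2$. Their pairs of non-empty child boxes are the candidates of the next level.

**Correctness.** Suppose that some candidate contains a closest pair, as is true initially. Its estimate is at most $\mu+Ch^2$, while all estimates are at least $\mu-Ch^2$. Hence $|\lambda-\mu|\le Ch^2$, which justifies Step 4. This candidate is also kept in Step 5, so the supposition holds at the next level.

**Time Analysis.** If Step 4 does not stop, then $|\mu-r^2|\le2Ch^2$. Therefore:
$$\text{a level }h<\gamma\text{ is reached only if }|\mu-r^2|\le8Ch^2. \tag{6}$$

Put $t=mh^k$. Over the levels, $t$ decreases geometrically, and Step 1 ensures that it stays $\Omega(1)$.

**LEMMA 7.** *The expected cost of level $h$ is*

- *$O(mh^{-k}t^{1/10})$ for every $d$;*
- *$O(mh^{-2}(h^{1/8}+t^{-4/5}))$ for $d\le5$;*
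- *$O(mh^{-15/8}+\min\{mh^{-2},h^{-5}\}\log^2m)$ for $d=6$.*

PROOF. If Step 1 applies, then $t=\Theta(1)$. The cost is $O(m^2)$, and $m^2=\Theta(mh^{-k})=\Theta(h^{-2k})$ is within all three bounds.

Otherwise, Step 2 costs $O(mh^{-k+1/8})$. A candidate kept in Step 5 contains points with $F(x-y)\le\lambda+3Ch^2\le\mu+4Ch^2$, and so is tight. It has at most $4^d$ pairs of children. By Lemma 5, applied to the previous level, the number $E$ of candidates is $O(\min\{h^{-(d-1)},mh^{-k}\})$.

Let $s_e$ be the number of points in the two boxes of candidate $e$. Steps 3–5 cost $O(\sum_e\log^2s_e)$, which proves the third bullet. Also, $\sum_es_e\le2|X||Y|\le m^2$. By Hölder's inequality,
$$\sum_e\log^2s_e=O\Big(\sum_es_e^{1/10}\Big)=O(E^{9/10}m^{1/5}).$$
Substituting $E=O(mh^{-k})=O(m^2/t)$ gives the first bullet. For $d\le5$, substituting $E=O(h^{-4})=O(m^2/t^2)$ gives the second. □

### 4.5 Solving Nearby-Radius DBSCAN

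**Proof of Theorem 3.** Draw $r$ uniformly from $[1,1+\rho]$, and run the algorithms of Sections 4.1 and 4.4. The output is exact for every $r$. Since $\mu$ does not depend on $r$, and $r\ge1$, each pair of cells satisfies
$$\Pr\big[\,|\mu-r^2|\le g\,\big]\le g/\rho\qquad\text{for all }g>0. \tag{7}$$
By (6), level $h$ is reached with probability $O(h^2/\rho)$. This also holds for the first level, because $\gamma$ is a constant.

*Case $d\le5$.* By Lemma 7, the expected cost of one pair is
$$O\Big(\frac m\rho\sum_h\big(h^{1/8}+t^{-4/5}\big)\Big)=O(m/\rho),$$
as both series are geometric with largest term $O(1)$. Summing over the pairs gives $O(N)$.

*Case $d=6$.* Each of the $O(\log m)$ levels contributes $O((m/\rho)\log^2m)$. The total is $O(N\log^3n)$.

*Case $d\ge7$.* Let $M=O(n)$ be the sum of $m$ over all the pairs. Call $r$ *good* if every pair has $|\mu-r^2|>\rho m/(4M)$. By (7) and a union bound, $r$ is good with probability at least $3/4$.

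For a good $r$, (6) shows that every level reached satisfies $m=O(Nh^2)$. Equivalently, $h^{-(k+2)}=O(N/t)$. Summing over these levels only, the good radii contribute
$$O\Big(\frac m\rho\sum_hh^{-(k-2)}t^{1/10}\Big)=O\Big(\frac m\rho\,N^{\frac{k-2}{k+2}}\sum_ht^{\frac1{10}-\frac{k-2}{k+2}}\Big)$$
to the expected cost of one pair. Since $k\ge3$, the exponent of $t$ is at most $-1/10$, so the last sum is $O(1)$. Over all the pairs, the contribution is $O(N^{2k/(k+2)})$.

By Markov's inequality, the algorithm finishes within a constant multiple of this bound with probability at least $1/2$. If it does not, we abort and draw a new radius. At most two attempts are needed in expectation. □

**Proof of Theorem 4.** Only $d=6$ remains. Replace Step 1 by the following: if $h\le m^{-3/10}$, compute $\mu$ with Lemma 1 in $O(m^{8/5})$ expected time, answer, and stop. This step is executed with probability $O(m^{-3/5}/\rho)$, and so contributes $O(m/\rho)$.

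As in Lemma 7, each earlier level costs $O(mh^{-15/8}+h^{-5}\log^2m)$. These levels contribute
$$O\Big(\frac1\rho\sum_{h>m^{-3/10}}\big(mh^{1/8}+h^{-3}\log^2m\big)\Big)=O\Big(\frac{m+m^{9/10}\log^2m}{\rho}\Big)=O(m/\rho).$$
Summing over the pairs gives $O(n/\rho)$. □

## 5. CONCLUSIONS

Up to six Euclidean dimensions, a tolerance on the radius is enough to obtain exact DBSCAN clusters in linear expected time. With a black-box round norm, linear time is possible precisely for $d\le5$, and the optimal exponent in higher dimensionalities is $2-4/(\lceil d/2\rceil+1)$.

Two gaps remain. The black-box bounds for $d=6$ differ by a factor of $\log^2n$. For Euclidean distance, Theorem 2 conditionally rules out linear time from some dimensionality on, but does not identify that dimensionality, and we do not claim that Theorem 3 is optimal there. Our results are asymptotic, with constants that grow quickly in $d$, and we have not evaluated the algorithm experimentally.

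## 6. REFERENCES

[1] P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, and E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete & Computational Geometry*, 6:407–422, 1991.

[2] S. Arya, G. D. da Fonseca, and D. M. Mount. Near-optimal ε-kernel construction and related problems. In *SoCG*, 2017. arXiv:1703.10868.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 35(4), 2006.

[4] T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In *SODA*, 2022.

[5] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16, 2020.

[6] K. Cheng, G. Mo, and H. Ding. Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536, 2026.

[7] M. de Berg, A. Gunawan, and M. Roeloffzen. Faster DB-scan and HDB-scan in low-dimensional Euclidean spaces. arXiv:1702.08607, 2017.

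[8] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 1996.

[9] J. Gan and Y. Tao. DBSCAN revisited: Mis-claim, un-fixability, and approximation. In *SIGMOD*, 2015.

[10] A. G. Gray and A. W. Moore. 'N-body' problems in statistical learning. In *NIPS*, 2000.

[11] J. Matoušek and O. Schwarzkopf. On ray shooting in convex polytopes. *Discrete & Computational Geometry*, 10:215–232, 1993.

[12] R. J. McCann, B. Pass, and M. Warren. Rectifiability of optimal transportation plans. *Canadian J. Mathematics*, 64(4), 2012.

[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical J.*, 29, 1962.

[14] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[15] E. Schubert, J. Sander, M. Ester, H.-P. Kriegel, and X. Xu. DBSCAN revisited, revisited: Why and how you should (still) use DBSCAN. *TODS*, 42(3), 2017.

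[16] R. Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *SODA*, 2018.

## APPENDIX: Proof of Theorem 2

**LEMMA 8** ([14, Lemma 3.1]). *There are constants $K_0,L_0,w_0$ with the following property. For integers $b\ge1$ and $L\ge L_0$, put $B=\lceil L^{K_0b\sqrt L}\rceil$. There are maps $\alpha,\beta:\{0,1\}^b\to\{0,\dots,B-1\}^{w_0}$ and a set $V$ of integers such that, for all $x,y\in\{0,1\}^{bL}$ with $b$-bit blocks $x_i,y_i$, the sum $\sum_{i=1}^L\alpha(x_i)\cdot\beta(y_i)$ is at most $B$, and belongs to $V$ if and only if $x\cdot y=0$.*

Assume $\delta<1$, and let $c$ be the constant that OVH gives for $\delta/2$. Take $m$ red and $m$ blue vectors in $\{0,1\}^{c\log m}$. Let $L$ be a large constant depending on $c$ and $\delta$. The first two steps below follow [5, 14, 16]. We spell them out because we need the integers to be bounded by a small power of $m$.

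**Small Integers.** Set $b=\lceil\frac12\log_2\log_2m\rceil$. Exhaustive search finds maps as in Lemma 8 in $\exp(O(b2^b))=m^{o(1)}$ time, taking $V$ to be the set of sums attained by orthogonal pairs.

Split the coordinates into $g=\lceil c\log m/(bL)\rceil$ groups of $bL$ bits, padding with zeros. For large $L$, we have $B\ge\log^3m$, so the groups can be given distinct primes in $(B,2B]$. The product $Q$ of these primes satisfies
$$Q\le(2B)^g=m^{O(c\log L/\sqrt L)+o(1)}\le m^{\delta/36}.$$

Encode each group with $\alpha$ for red vectors and $\beta$ for blue ones. Combine the groups coordinatewise by the Chinese remainder theorem. This yields vectors in $\{0,\dots,Q-1\}^{w_0L}$. An original pair is orthogonal if and only if the new inner product has its residue in $V$ modulo every one of the primes.

Enumerate the $O(Q^2)$ possible inner products $v$ with this property. For each, append $v$ to the red vectors and $-1$ to the blue ones. We obtain $O(Q^2)$ instances of orthogonal pair detection in $\mathbb Z^\ell$, where $\ell=w_0L+1$, with entries of magnitude $O(Q^2)$.

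**Distances.** Fix one instance. Choose a positive integer $R=O(Q^4)$ that is at least 10 times every squared length. Map red vectors $x$ and blue vectors $y$ into dimensionality $d=\ell^2+2$ by
$$x\mapsto\frac{\big(x\otimes x,\ \sqrt{R^2-|x|^4},\ 0\big)}{\sqrt2R},\qquad y\mapsto\frac{\big(-y\otimes y,\ 0,\ \sqrt{R^2-|y|^4}\big)}{\sqrt2R}.$$
Each color has diameter below $1/4$. The squared distance of a red-blue pair is $1+(x\cdot y)^2/R^2$. Put $\Delta=1/(3R^2)$. The smallest red-blue distance is 1 if an orthogonal pair exists, and at least $1+\Delta$ otherwise.

**Every Radius.** For each multiple $S$ of $\Delta/8$ in $[1/2,2]$, take a copy of this point set scaled by $S$. Place the copies far apart. There are $n=O(mQ^8)$ points. Solve Problem 1 with $\epsilon=\rho=MinPts=1$, and let $r$ be the returned radius.

Some copy has $S\in[r-\Delta/4,\,r-\Delta/8]$. Its smallest red-blue distance is at most $r-\Delta/8$ if an orthogonal pair exists, and at least $S+\Delta/2\ge r+\Delta/4$ otherwise. Each of its colors is connected, so this copy is a single cluster if and only if an orthogonal pair exists. These margins survive rounding the coordinates to $O(\log n)$ bits.

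An algorithm with expected time $O(n^{2-\delta})$ would thus solve all the instances in expected time
$$O\big(Q^2(mQ^8)^{2-\delta}\big)=O(m^{2-\delta}Q^{18})=O(m^{2-\delta/2}),$$
contradicting OVH. □
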